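\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{A Short Convergence Proof for\\Adversarial Likelihood-Free Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial Likelihood-Free Inference (ALFI) runs the Metropolis-Hastings algorithm on a surrogate likelihood that is retrained between rounds. Its main guarantee is that the resulting inhomogeneous Markov chain converges to the posterior, uniformly in the starting point. This paper derives that guarantee from the bounded convergence theorem and one identity between measures. The proof needs neither the stationary distributions of the surrogate kernels nor a uniform bound on their errors. It works for any number of sampling steps per round, with a pointwise convergent encoder and no smoothness of the generator.
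\end{abstract}

\section{Introduction}

Likelihood-free inference seeks the posterior $\pi=p(\cdot|x_{obs})$ of a simulator input when the simulator can be run but its density cannot be evaluated. ALFI, due to Kim, Joo, Shin, Song and Moon \cite{kim}, reduces each simulated output to one number with a discriminator. An encoder fits a beta or Gaussian law to that number, and the fitted density serves as the likelihood. Round $t$ makes $m$ Metropolis-Hastings steps with the resulting kernel $P_t$.

The main theorem of Kim et al.\ \cite[Theorem 2]{kim} asserts \textit{uniform convergence}:
\begin{equation}\label{eq:goal}
\lim_{t\to\infty}\ \sup_{\theta_0}\big\|\delta_{\theta_0}P_1^m\cdots P_t^m-\pi\big\|=0.
\end{equation}
Its assumptions are a beta or Gaussian law, a consistent encoder, a minorization condition, a sufficiently large $m$, and a continuously differentiable generator. The posterior is taken to be stationary for the exact kernel $P$.

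This paper proves Eq.~\ref{eq:goal} by asking only how far one step of $P_t$ moves the true posterior. That distance is bounded by an average of differences of acceptance probabilities. Probabilities are bounded, so the average tends to zero with no estimate on the surrogate likelihood, and minorization keeps the errors from accumulating. The whole proof is Appendix A, and it uses no result of \cite{kim}. The other appendices concern only the interpretation of the assumptions.

\section{Previous Research}

Kim et al.\ defer their proof, and a more general statement, to an appendix that is absent from the arXiv text available to us. We therefore treat their theorem as printed, and compare our argument with the published methods below. The contraction that follows from minorization is Doeblin's; see \cite{roberts}.

\textbf{Tracking the Stationary Distributions:} Madsen and Isaacson \cite{madsen} relate the limit of $P_1\cdots P_t$ to the limit of the stationary distributions $\pi_t$ of $P_t$. Fort, Moulines and Priouret \cite[Theorem 2.1]{fort} do so for adaptive chains, under a further condition on how fast the kernels change. For ALFI, this route normalizes each surrogate likelihood, checks its stationarity, and proves $\pi_t\to\pi$. The last step calls for control of the normalizing constants, which pointwise convergence of the encoder does not by itself supply. Our proof has none of these steps.

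\textbf{Perturbation in Operator Norm:} Mitrophanov \cite{mitrophanov} compares two chains through $\sup_\theta\|P_t(\theta,\cdot)-P(\theta,\cdot)\|$, and Alquier et al.\ \cite[Corollary 2.3]{alquier} apply this to inexact acceptance probabilities. For ALFI, this route calls for an error estimate that is uniform in $\theta$. Our proof makes no such estimate, and Section~\ref{sec:examples} shows that the supremum need not tend to zero under our assumptions.

\textbf{One-Step Error at the Target:} The closest work is by Neklyudov, Egorov and Vetrov \cite[Sections 3.1--3.2]{neklyudov}. For a single minorized kernel $K$, they bound the bias of its stationary distribution by a multiple of $\|\pi K-\pi\|$, and they bound that by an averaged error of the density ratio. For finite stochastic matrices, the condition $\pi P_t\to\pi$ is the \textit{asymptotic homogeneity} that Seneta \cite{seneta} relates to strong ergodicity. We claim neither idea. Our observation is that for ALFI this condition follows at once from bounded convergence, which removes the rest of the analysis.

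\section{Preliminary: Transition Kernels of ALFI}\label{sec:prelim}

Let $\Theta\subset\mathbb{R}^d$ be compact with positive volume. The prior is uniform, as in the acceptance ratio of \cite{kim}. All functions are measurable, and $\|\cdot\|$ is the total variation norm, scaled so that two probability measures are at distance at most $2$.

Let $g(\theta,u)$ be the generator with noise $u$. Let $T_\phi=h\circ d_\phi$ be the discriminator followed by the transformation $h$ of \cite{kim}. Write $f(z;s)$ for the beta or Gaussian density with shape parameters $s$. It is positive and jointly continuous on the open set
\[
D=(0,1)\times(0,\infty)^2\quad\text{(beta)},\qquad
D=\mathbb{R}\times\mathbb{R}\times(0,\infty)\quad\text{(Gaussian)},
\]
and every argument of $f$ below is required to lie in $D$.

In round $t$ the discriminator has weights $\phi_t$ and the encoder is $s_{\psi_t}$. For a fixed or limiting discriminator $\phi$, the variable $Z_\theta=T_\phi(g(\theta,u))$ is assumed to have density $f(\cdot;s_\theta)$. Put $z_t=T_{\phi_t}(x_{obs})$ and $z=T_\phi(x_{obs})$, and define
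\[
w_t(\theta)=f\big(z_t;s_{\psi_t}(\theta)\big),\qquad w(\theta)=f(z;s_\theta).
\]
A prior density bounded away from $0$ and $\infty$ may be multiplied into $w_t$ and $w$ without affecting any proof.

Let $q(\theta'|\theta)$ be a symmetric proposal density. Proposals outside $\Theta$ are rejected. The acceptance probability and the kernel of round $t$ are
\begin{equation}\label{eq:kernel}
\begin{aligned}
A_t(\theta',\theta)&=\min\{1,\,w_t(\theta')/w_t(\theta)\},\\
P_t(\theta,\cdot)&=\delta_\theta+\int_\Theta(\delta_{\theta'}-\delta_\theta)\,A_t(\theta',\theta)\,q(\theta'|\theta)\,d\theta'.
\end{aligned}
\end{equation}
The factor $|h'|$ in the surrogate likelihood of \cite{kim} cancels in the ratio. The \textit{exact} acceptance probability $A$ and kernel $P$ are defined in the same way from $w$. As in Eq.~\ref{eq:goal}, the kernels $P_t$ are a given sequence; their dependence on earlier particles is not modeled.

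\section{Convergence to the Posterior}

\subsection{Uniform Convergence}

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:prelim}, assume the following.\\
(i) Consistency: $(z_t,s_{\psi_t}(\theta))\to(z,s_\theta)$ for each $\theta\in\Theta$.\\
(ii) Minorization: there are $\epsilon>0$ and probability measures $\nu_t$ such that $P_t(\theta,\cdot)\ge\epsilon\nu_t$ for all $\theta$, once $t$ is large enough.\\
(iii) The posterior is stationary for the exact kernel: $\pi P=\pi$.\\
Then Eq.~\ref{eq:goal} holds for every $m\ge1$.
\end{theorem}

\begin{remark}
Appendix A gives the proof. This is Theorem 2 of \cite{kim} without the requirements that $m$ be large and $g$ be differentiable. The printed statement does not say in which sense the encoder converges, or which kernel is minorized. We ask only for pointwise convergence, and we impose the condition of \cite{neklyudov}, which Kim et al.\ cite, on the kernels that are actually run. Section~\ref{sec:readings} treats other readings.
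\end{remark}

\subsection{Identification of the Limit}

Condition (iii) is the clause about $P$ in the original statement. Kim et al.\ support it with a likelihood formula, their Theorem 1, which we do not use. The condition cannot be dropped (Section~\ref{sec:examples}), but it holds whenever the discriminator retains the information about $\theta$ at the observation.

\begin{proposition}[Sufficient Discriminator]\label{prop:limit}
Let $p(x|\theta)$ be densities of $g(\theta,u)$ with respect to a common measure, positive when $T_\phi(x)$ is near $z$. Assume that, for all $\theta$ and $\theta'$, the ratio $r(x)=p(x|\theta')/p(x|\theta)$ tends to $r(x_{obs})$ as $T_\phi(x)\to z$. Then $w$ is proportional to the posterior density, and (iii) holds.
\end{proposition}

\begin{remark}
Appendix B gives the proof. This is a local form of the known fact that a sufficient statistic preserves likelihood ratios, which Cranmer, Pavez and Louppe \cite{cranmer} use for classifier outputs.
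\end{remark}

\subsection{Other Readings of the Assumptions}\label{sec:readings}

One might let the discriminator move forever, with the encoder tracking it. One might also impose minorization on the proposal or on just one kernel. Both readings reduce to the same proof, and this reduction is the only place where regularity of the generator is used. Write $s^\phi_\theta$, $w^\phi$, $A^\phi$ and $P^\phi$ for the exact quantities of the discriminator $\phi$.

\begin{proposition}[Moving Discriminator and Weaker Minorization]\label{prop:readings}
Let all $\phi_t$ lie in a compact set $\Phi$, and let the beta or Gaussian model of Section~\ref{sec:prelim} hold for every $\phi\in\Phi$. Let $T_\phi(x)$ be continuous in $(\phi,x)$, and let $g$ be continuous in $\theta$. Put $\Delta_t(\theta)=s_{\psi_t}(\theta)-s^{\phi_t}_\theta$.\\
(a) In Theorem~\ref{thm:main}, conditions (i) and (iii) may be replaced by: $\Delta_t\to0$ pointwise, and $\pi P^{\phi_t}=\pi$ for all large $t$.\\
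(b) If $\Delta_t\to0$ uniformly, then (ii) holds as soon as one kernel $K$ among $q$, $P^\phi$, $P_1,P_2,\dots$ satisfies $K(\theta,\cdot)\ge\epsilon_0\nu$ for all $\theta$, with $\epsilon_0>0$ and $\nu$ a probability measure on $\Theta$.
\end{proposition}

\begin{remark}
Appendix C gives the proof. It also shows that if (ii) is assumed only for the $k$-step kernels $P_t^k$, then Eq.~\ref{eq:goal} holds for every $m\ge k$.
\end{remark}

\section{Examples}\label{sec:examples}

The first example separates Theorem~\ref{thm:main} from the operator norm method. The others show that looser readings of the assumptions make Eq.~\ref{eq:goal} false. Throughout, $\Theta=[0,1]$, $q\equiv1$, $x_{obs}=0$, and the noise is standard Gaussian. The discriminator is the logistic function of $T_\phi$, and $h$ is the inverse of the logistic function.

\textbf{No Convergence in Operator Norm:} Let $g(\theta,u)=u$ and $T_\phi(x)=x$, so that $\pi$ and every $P(\theta,\cdot)$ are uniform. Let the encoder be exact, except that it reports standard deviation $\sigma_t=1/2$ on $I_t=(0,4^{-t})$. Theorem~\ref{thm:main} applies with $\epsilon=1/2$, although $\|P_t(\theta,\cdot)-P(\theta,\cdot)\|=1-4^{-t}$ for $\theta\in I_t$.

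\textbf{No Common Minorization Constant:} Take $\sigma_t=4^{-t}$ instead. Conditions (i) and (iii) hold, and $q$, $P$ and each $P_t$ are minorized. A chain at $\theta_0\in I_t$ leaves that point with probability at most $2\cdot4^{-j}$ in each step of round $j\le t$. It therefore stays at $\theta_0$ through round $t$ with probability at least $3^{-m}$, and Eq.~\ref{eq:goal} fails.

\textbf{Uninformative Discriminator:} Let $g(\theta,u)=(u_1,\theta+u_2)$ and $T_\phi(x)=x_1$, with an exact encoder. Conditions (i) and (ii) hold. The chain is uniform after one step, whereas $\pi(\theta)\propto e^{-\theta^2/2}$. So (iii) is needed.

\textbf{Collapsing Discriminator:} Let $g(\theta,u)=\theta+u$ and $T_{\phi_t}(x)=x/t$. The true mean and standard deviation are $(\theta/t,1/t)$, and $\pi P^{\phi_t}=\pi$. The encoder output $(0,1/t)$ has uniformly vanishing error, yet the chain is again uniform while $\pi(\theta)\propto e^{-\theta^2/2}$. So a moving discriminator must be kept from degenerating, as it is in Proposition~\ref{prop:readings}.

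\section{Conclusions}

The convergence theorem of ALFI rests on two facts. First, a step of $P_t$ moves the posterior by a vanishing amount, because acceptance probabilities are bounded and converge pointwise. Second, minorization shrinks the error inherited from earlier steps by a fixed factor. Surrogate posteriors, uniform error estimates, derivatives of the generator and long inner loops are all unnecessary.

\section*{Broader Impact}

The theorem concerns the sampler. It does not certify that a trained discriminator satisfies (iii), and a chain that converges can still converge to the wrong distribution. Users of ALFI should check that condition separately.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

Listing each round $m$ times preserves (i)--(iii), so we may take $m=1$.

\textbf{Step 1.} Since $f$ is positive and continuous, (i) gives $A_t\to A$ pointwise. Also $|A_t-A|\le1$. By (iii), Eq.~\ref{eq:kernel} and bounded convergence,
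\[
\eta_t:=\|\pi P_t-\pi\|=\|\pi P_t-\pi P\|
\le2\iint|A_t-A|(\theta',\theta)\,q(\theta'|\theta)\,d\theta'\,\pi(d\theta)\longrightarrow0.
\]

\textbf{Step 2.} By (ii), for large $t$ the kernel $R_t(\theta,\cdot)=P_t(\theta,\cdot)-\epsilon\nu_t$ is nonnegative with mass $1-\epsilon$. For any probability measure $\mu$, the difference $\mu-\pi$ has mass zero, so
\[
\mu P_t-\pi=(\mu-\pi)R_t+(\pi P_t-\pi).
\]
Put $\mu=\delta_{\theta_0}P_1\cdots P_{t-1}$ and take norms. The errors $e_t=\sup_{\theta_0}\|\delta_{\theta_0}P_1\cdots P_t-\pi\|\le2$ then satisfy
\[
e_t\le(1-\epsilon)e_{t-1}+\eta_t.
\]
Hence $\limsup e_t\le(1-\epsilon)\limsup e_t$, and so $e_t\to0$. \qed

\section{Proof of Proposition~\ref{prop:limit}}

Let $B_\rho=\{x:|T_\phi(x)-z|<\rho\}$. Computing the probability of $B_\rho$ under $\theta'$ and under $\theta$ in two ways gives, for small $\rho$,
\[
\frac{\int_{B_\rho}r(x)\,p(dx|\theta)}{\int_{B_\rho}p(dx|\theta)}
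=\frac{\int_{z-\rho}^{z+\rho}f(y;s_{\theta'})\,dy}{\int_{z-\rho}^{z+\rho}f(y;s_\theta)\,dy}.
\]
As $\rho\downarrow0$, the left side tends to $r(x_{obs})$ and the right side to $w(\theta')/w(\theta)$. So $w$ is proportional to the density of $\pi$. Then
\[
\pi(\theta)A(\theta',\theta)q(\theta'|\theta)=\min\{\pi(\theta),\pi(\theta')\}\,q(\theta'|\theta)
\]
is symmetric in $(\theta,\theta')$, while $\delta_{\theta'}-\delta_\theta$ is antisymmetric. Integrating Eq.~\ref{eq:kernel} for $P$ against $\pi$ gives $\pi P=\pi$. \qed

\section{Proof of Proposition~\ref{prop:readings}}

The variable $T_\phi(g(\theta,u))$ is continuous in $(\phi,\theta)$ for each $u$, so its law is weakly continuous. Beta parameters are continuous functions of the first two moments, and Gaussian parameters are continuous functions of two quantiles. Thus $s^\phi_\theta$ is continuous on $\Phi\times\Theta$, and the points $(T_\phi(x_{obs}),s^\phi_\theta)$ form a compact subset of $D$. Fix a compact neighborhood $C\subset D$ of this subset. On $C$, the function $\log f$ is bounded and uniformly continuous.

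(a) Uniform continuity gives $\log w_t(\theta)-\log w^{\phi_t}(\theta)\to0$ for each $\theta$. Since $a\mapsto\min\{1,e^a\}$ is Lipschitz, $A_t-A^{\phi_t}\to0$ pointwise. Appendix A now applies with $A^{\phi_t}$ and $P^{\phi_t}$ in place of $A$ and $P$.

(b) For large $t$, all the points $(z_t,s_{\psi_t}(\theta))$ lie in $C$. So $A_t\ge b$ for a constant $b>0$, and $P_t(\theta,d\theta')\ge b\,q(\theta'|\theta)\,d\theta'$. As in \cite{neklyudov}, it suffices to minorize $q$. Suppose that $K$ is one of the Metropolis-Hastings kernels. Away from the point $\theta$,
\[
\epsilon_0\nu(d\theta')\le K(\theta,d\theta')\le q(\theta'|\theta)\,d\theta'.
\]
Using two different values of $\theta$ shows that $\nu$ has no atoms. So $\epsilon_0\nu(d\theta')\le q(\theta'|\theta)\,d\theta'$ on all of $\Theta$, and (ii) holds with $\epsilon=b\epsilon_0$. \qed

\medskip
\textbf{Minorization in $k$ steps.} If $P_t^k(\theta,\cdot)\ge\epsilon\nu_t$ for all $\theta$ and $m\ge k$, then $P_t^m(\theta,\cdot)\ge\epsilon\nu_t$. Moreover, $\pi P_t^m-\pi=\sum_{j=0}^{m-1}(\pi P_t-\pi)P_t^j$ has norm at most $m\eta_t$, which tends to zero by Step 1. Step 2, applied to the kernels $P_t^m$, gives Eq.~\ref{eq:goal}. \qed

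\end{document}
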